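# A worst-case limit on accelerating the lopsided Hermitian and skew-Hermitian splitting method by prescribed positive parameters

Claude

*Autonomous unpublished manuscript*

## SUMMARY

With its optimal constant parameter, the lopsided Hermitian/skew-Hermitian splitting (LHSS) iteration needs $O(\kappa)$ steps per digit, where $\kappa$ is the condition number of the Hermitian part $H$. For normal matrices, Chebyshev parameters reduce this to $O(\sqrt\kappa)$. We show that almost none of this gain survives without normality. If the skew-Hermitian part may be as large in norm as $H$, then every sequence of positive parameters chosen in advance needs $\Omega(\kappa/\log^2\kappa)$ steps per digit on some matrix of order at most two. In the worst case, the constant parameter is therefore optimal among such sequences up to a factor $O(\log^2\kappa)$. For large $\kappa$, long Chebyshev cycles can diverge whatever the ordering of their parameters. The lower bound also holds for forward–backward splitting with prescribed positive stepsizes and linear monotone operators.

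KEY WORDS: non-Hermitian positive-definite matrix; lopsided splitting; non-stationary iteration; Chebyshev parameters; lower bound

## 1. INTRODUCTION

Consider the linear system

$$Ax=b,\qquad A=H+S,\qquad H=\tfrac12(A+A^*),\quad S=\tfrac12(A-A^*) \tag{1}$$

where $H$ is positive definite. Suppose that the eigenvalues of $H$ lie in $[\lambda_{\min},\lambda_{\max}]$ and that $\|S\|_2\le\sigma_{\max}$, and put $\kappa=\lambda_{\max}/\lambda_{\min}$. The HSS method of Bai *et al.* [1] alternates between shifted systems with $H$ and with $S$. With the shift $\sqrt{\lambda_{\min}\lambda_{\max}}$, its convergence factor is at most $(\sqrt\kappa-1)/(\sqrt\kappa+1)$.

Li *et al.* [2] dropped the shift from the Hermitian half-step. They bounded the convergence factor of the resulting LHSS method by

$$\delta(\alpha)=\frac{\sigma_{\max}}{\sqrt{\alpha^2+\sigma_{\max}^2}}\ \max_{\lambda_{\min}\le\lambda\le\lambda_{\max}}\Big|1-\frac{\alpha}{\lambda}\Big| \tag{2}$$

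The choice $\alpha^*=2\lambda_{\min}\lambda_{\max}/(\lambda_{\min}+\lambda_{\max})$ gives $\delta(\alpha^*)\le(\kappa-1)/(\kappa+1)$. Greif and He [3] studied the same scheme under the name HSS(0), and Zhang and Wang [4] treated a version for complex symmetric systems. These analyses keep the parameter fixed.

Because the splitting is lopsided, the last factor in (2) is a polynomial in $\alpha$. It is the factor of Richardson's method for $H^{-1}$, which Young [5] accelerated from $O(\kappa)$ to $O(\sqrt\kappa)$ steps by varying the parameter. The other factor in (2) never exceeds one. This suggests the following method.

*The non-stationary LHSS iteration*: Fix positive numbers $\alpha_1,\alpha_2,\ldots$ in advance. Starting from $x^{(0)}$, for $k=1,2,\ldots$ solve

$$\begin{aligned}Hx^{(k-1/2)}&=-Sx^{(k-1)}+b\\ (\alpha_kI+S)x^{(k)}&=(\alpha_kI-H)x^{(k-1/2)}+b\end{aligned} \tag{3}$$

The parameters may depend on $\lambda_{\min}$, $\lambda_{\max}$ and $\sigma_{\max}$, and they may be arbitrarily large. How much can be gained by varying them? To our knowledge this question has not been studied.

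Recent work in optimization gives reason to expect a polynomial gain even when $H$ and $S$ do not commute. Iteration (3) is a forward–backward splitting for $H^{-1}+S^{-1}$ (Lemma 2.1). Altschuler and Parrilo [6] showed that their silver stepsizes reduce the cost of gradient descent on strongly convex functions to $O(\kappa^{p})$ steps per digit, where $p=\log_{1+\sqrt2}2\approx0.7864$. Bok and Altschuler [7] extended this to forward–backward splitting in which the backward operator is a subdifferential. They also observed that two Chebyshev steps can fail to contract when a projection is interleaved.

Liu and Ye [8] and Jeong and Hong [9] proved that the exponent $p$ is optimal for gradient descent, the latter for stepsizes of either sign. This is the strongest lower bound we know for stepsize schedules in forward–backward splitting with a strongly convex forward part. It requires non-quadratic functions. For linear problems such as (3) we know only the classical lower bound of order $\sqrt\kappa$.

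We prove that the exponent for (3) is 1 when $\sigma_{\max}\ge\lambda_{\max}$: every prescribed positive sequence needs $\Omega(\kappa/\log^2\kappa)$ steps per digit in the worst case. The proof uses a family of $2\times2$ iteration matrices that depends rationally on a complex variable $z$. For imaginary $z$ they are LHSS iteration matrices. At $z=1$ they become entrywise positive in a common basis, so the growth of their products can be estimated one factor at a time, in any order. Subharmonicity carries this estimate to the imaginary axis. Bounding a matrix product from below by subharmonicity is an idea of Herman [10].

Section 2 constructs the family and proves the basic inequality. Section 3 derives the lower bound. Section 4 treats particular parameter sequences, and Section 5 lists what remains open.

## 2. CONVERGENCE ANALYSIS OF THE NON-STATIONARY LHSS ITERATION

Scaling $A$ and all $\alpha_k$ by a common factor, we take $\lambda_{\min}=1$. Let $\mathcal A(\kappa,\sigma)$ be the class of matrices (1) for which the eigenvalues of $H$ lie in $[1,\kappa]$ and $\|S\|_2\le\sigma$. After $N$ steps of (3) the error has been multiplied by

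$$M_N=M(\alpha_N)\cdots M(\alpha_1),\qquad M(\alpha)=(\alpha I+S)^{-1}(I-\alpha H^{-1})S$$

We write $M_N(A)$ when the matrix needs to be shown. The asymptotic convergence factor is

$$R(A)=\limsup_{N\to\infty}\|M_N\|_2^{1/N}$$

If the parameters have period $N$, then $R(A)=\rho(M_N)^{1/N}$.

**Lemma 2.1**

(i) If $S$ is non-singular, $G=H^{-1}$ and $K=S^{-1}$, then

$$SM(\alpha)S^{-1}=(I+\alpha K)^{-1}(I-\alpha G) \tag{4}$$

(ii) Let $A_y\in\mathcal A(\kappa,\sigma)$, $\sigma\ge1$, depend continuously on a real parameter $y$ and have non-singular skew-Hermitian parts. Let $\nu$ be a probability measure on the parameter set. Then for some $y$,

$$\log R(A_y)\ge\limsup_{N\to\infty}\frac1N\int\log\rho(M_N(A_v))\,d\nu(v)$$

*Proof*

Part (i) follows from $S(\alpha I+S)^{-1}=(I+\alpha K)^{-1}$.

For (ii), the matrix (4) has norm at most $\min\{1,\sigma/\alpha\}\max\{1,\alpha\}\le\sigma$. Hence $N^{-1}\log\rho(M_N)\le\log\sigma$, and Fatou's lemma bounds the right-hand side by $\int\log R(A_v)\,d\nu(v)$. Some value of the integrand is at least its mean. □

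For normal matrices, Young's result [5] carries over directly.

**Theorem 2.2**

Let $A\in\mathcal A(\kappa,\sigma)$ be normal, and use the Chebyshev parameters

$$\frac1{\alpha_k}=\frac1\kappa+\Big(1-\frac1\kappa\Big)\sin^2\frac{(2k-1)\pi}{4N},\qquad k=1,\ldots,N \tag{5}$$

in any order. Then $\|M_N\|_2\le2\big((\sqrt\kappa-1)/(\sqrt\kappa+1)\big)^N$.

*Proof*

The matrices $H$ and $S$ have a common orthonormal eigenbasis, and $\|S(\alpha I+S)^{-1}\|_2\le1$. Thus $\|M_N\|_2\le\max_{1/\kappa\le g\le1}\prod_k|1-\alpha_kg|$, and the usual Chebyshev estimate applies. □

We now construct the non-normal test matrices. Fix

$$0<\eta\le\frac1{100},\qquad 0<s\le\eta^2$$

and put

$$\mu=\eta^3s,\qquad t=1+2\eta+\mu,\qquad \tau=t+s$$

Then $1<t<\tau\le1+3\eta$. For complex $z\ne0$ define

$$G=\begin{pmatrix}\mu&0\\0&1\end{pmatrix},\qquad K(z)=\begin{pmatrix}-sz&i\sqrt{s\tau}\\ i\sqrt{s\tau}&\tau/z\end{pmatrix}+\frac\mu2\Big(\frac1z-z\Big)I \tag{6}$$

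and

$$T(\alpha,z)=(I+\alpha K(z))^{-1}(I-\alpha G)$$

The first summand of $K(z)$ is singular, so the eigenvalues of $K(z)$ are

$$k_j(z)=\frac{\tau_j}{z}-s_jz,\qquad (\tau_1,s_1)=\Big(\frac\mu2,\frac\mu2\Big),\quad(\tau_2,s_2)=\Big(\tau+\frac\mu2,\ s+\frac\mu2\Big)$$

For real $y\ne0$, the matrix $K(iy)$ is skew-Hermitian and $|k_j(iy)|=\tau_j/|y|+s_j|y|\ge\mu$. Consequently

$$A_y=G^{-1}+K(iy)^{-1}\in\mathcal A(1/\mu,1/\mu) \tag{7}$$

By (4), $M_N(A_y)$ is similar to $T(\alpha_N,iy)\cdots T(\alpha_1,iy)$.

The next lemma removes the poles of $T$ from the right half-plane and estimates the cost of doing so.

**Lemma 2.3**

For each $\alpha>0$ there is a scalar rational function $B(\alpha,z)$ with the following properties.

(i) $|B(\alpha,iy)|=1$ for all real $y$.

(ii) $B(\alpha,z)T(\alpha,z)$ has no pole in the closed right half-plane or at infinity.

(iii) $B(\alpha,1)>0$ and

$$\log B(\alpha,1)\ge-\log(1+2\alpha\mu)-2s(1+4\eta)\min\{\alpha,s^{-1/2}\}$$

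*Proof*

We have $\det(I+\alpha K(z))=(1+\alpha k_1(z))(1+\alpha k_2(z))$. The $j$th factor has one negative zero and the simple positive zero

$$z_j=\frac{1+\sqrt{1+4\alpha^2s_j\tau_j}}{2\alpha s_j}>\sqrt{\frac{\tau_j}{s_j}}\ge1$$

Set

$$B(\alpha,z)=\frac{z_1-z}{z_1+z}\cdot\frac{z_2-z}{z_2+z}$$

Then (i) holds, and $B$ cancels the positive zeros of the determinant. As $z\to\infty$, the adjugate of $I+\alpha K(z)$ is $O(|z|)$ and the determinant is of exact order $|z|^2$, so $T\to0$. The same argument with $1/z$ applies as $z\to0$. This proves (ii).

For the first factor of $B$, direct calculation gives

$$\frac{z_1+1}{z_1-1}=\alpha\mu+\sqrt{1+\alpha^2\mu^2}\le1+2\alpha\mu$$

For the second, $\tau_2\ge1$ and $s\le s_2\le(1+\eta)s$ give

$$\frac1{z_2}\le\min\{\alpha s_2,\sqrt{s_2}\}\le(1+\eta)s\min\{\alpha,s^{-1/2}\}\le2\eta$$

Therefore

$$\log\frac{z_2+1}{z_2-1}\le\frac{2/z_2}{1-1/z_2}\le2s\,\frac{1+\eta}{1-2\eta}\min\{\alpha,s^{-1/2}\}$$

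Since $(1+\eta)/(1-2\eta)\le1+4\eta$, we obtain (iii). □

At $z=1$, every factor $T(\alpha,1)$ contributes growth.

**Lemma 2.4**

For any positive $\alpha_1,\ldots,\alpha_N$, the matrix $P=T(\alpha_N,1)\cdots T(\alpha_1,1)$ has real eigenvalues, and

$$\log\rho(P)\ge\sum_{k=1}^N\Big[\log(1+2\alpha_k\mu)+\frac s2(1-6\eta)\min\{\alpha_k,\eta^2/s\}\Big] \tag{8}$$

*Proof*

(1) *A common basis.* The matrix $K(1)$ has trace $t$ and determinant zero. Put

$$L=tI-K(1)=\begin{pmatrix}\tau&-i\sqrt{s\tau}\\-i\sqrt{s\tau}&-s\end{pmatrix}$$

Then $L^2=tL$ and $(I+\alpha K(1))^{-1}=(I+\alpha L)/(1+\alpha t)$. Hence

$$(1+\alpha t)\,T(\alpha,1)=I+\alpha E+\alpha^2D,\qquad E=L-G,\quad D=-LG$$

We have $\operatorname{tr}E=2\eta$ and $\det E=-\tau+\mu+\mu s$. The eigenvalues of $E$ are therefore $\eta\pm r$, where

$$r=\sqrt{(1+\eta)^2+s(1-\mu)}\in[1+\eta,\,1+2\eta]$$

Also $\det D=0$, and $d=\operatorname{tr}D=s-\tau\mu$ lies in $[(1-\eta)s,\,s]$. Finally,

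$$\operatorname{tr}(ED)=td+\tau\mu^2-s=2\eta d-\mu t$$

In an eigenbasis of $E$, the values of $\operatorname{tr}D$ and $\operatorname{tr}(ED)$ show that the diagonal entries of $D$ are

$$d_\pm=\frac d2\pm\gamma,\qquad \gamma=\frac{\eta d-\mu t}{2r}\in\Big(0,\frac d2\Big)$$

The off-diagonal entries have product $d_+d_->0$. After rescaling the eigenvectors, both equal $e=\sqrt{d_+d_-}\le d/2$. Conjugating by $2^{-1/2}\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$ now gives

$$E=\begin{pmatrix}\eta&r\\r&\eta\end{pmatrix},\qquad D=\begin{pmatrix}d/2+e&\gamma\\\gamma&d/2-e\end{pmatrix}$$

This basis does not depend on $\alpha$. In it,

$$(1+\alpha t)\,T(\alpha,1)=\begin{pmatrix}p_1&q\\q&p_2\end{pmatrix}$$

has positive entries, with

$$q=\alpha r+\alpha^2\gamma,\qquad p_1p_2\ge(1+\alpha\eta)^2+(1+\alpha\eta)\alpha^2d \tag{9}$$

Thus $P$ is similar to an entrywise positive $2\times2$ matrix, and its eigenvalues are real.

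(2) *Reduction to one factor.* For $v_1,v_2>0$, the arithmetic–geometric mean inequality gives

$$(p_1v_1+qv_2)(qv_1+p_2v_2)\ge(\sqrt{p_1p_2}+q)^2v_1v_2$$

So $T(\alpha,1)$ multiplies the geometric mean of the coordinates of a positive vector by at least

$$w(\alpha)=\frac{\sqrt{p_1p_2}+q}{1+\alpha t}$$

Applying the $N$ factors to the Perron vector of $P$ yields $\rho(P)\ge\prod_kw(\alpha_k)$.

(3) *Estimation of $w$.* Use $\sqrt{1+X}\ge1+X/(2+X/2)$ in (9), with $X=\alpha^2d/(1+\alpha\eta)\le\alpha d/\eta$. We obtain

$$w(\alpha)-1\ge\alpha\,\frac{\ell+\alpha\xi}{1+\alpha t}\ge\alpha\min\Big\{\ell,\frac\xi t\Big\} \tag{10}$$

where

$$\ell=\eta+r-t,\qquad \xi=\gamma+\frac{d}{2+\alpha d/(2\eta)}$$

The bounds on $r$, $d$ and $t$ give

$$\ell=\frac{s(1-\mu)}{r+1+\eta}-\mu\ge\frac s2(1-3\eta),\qquad \frac\gamma t\ge\frac{\eta s(1-2\eta)}{2(1+2\eta)(1+3\eta)}\ge\frac{\eta s}3$$

Put $a=\min\{\alpha,\eta^2/s\}$. The function $\alpha/(1+\alpha d/(4\eta))$ increases with $\alpha$, so

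$$\frac{\alpha\xi}t\ge\frac{ad}{2t(1+ad/(4\eta))}\ge\frac{as(1-\eta)}{2(1+3\eta)(1+\eta/4)}\ge\frac{as}2(1-5\eta)$$

By (10), $w(\alpha)-1$ is therefore at least each of the two numbers $as(1-5\eta)/2$ and $\alpha\eta s/3$. Averaging them with weights $1-12\eta^2$ and $12\eta^2$ gives

$$w(\alpha)\ge1+u+4\alpha\mu,\qquad u=\frac{as}2(1-5\eta)(1-12\eta^2)\le\eta^2$$

It follows that $w(\alpha)\ge(1+u)(1+2\alpha\mu)$. Finally,

$$\log(1+u)\ge u(1-\eta^2)\ge\frac{as}2(1-6\eta)$$

and (8) is proved. □

We combine the two lemmas through the Poisson–Jensen inequality [11, Chapter II]: if $f$ is rational and bounded on the right half-plane, then

$$\log|f(1)|\le\frac1\pi\int_{-\infty}^\infty\log|f(iy)|\,\frac{dy}{1+y^2} \tag{11}$$

**Theorem 2.5**

Let $0<\eta\le1/100$ and $h\ge1/\eta$. Let $A_y\in\mathcal A(h^2/\eta^3,h^2/\eta^3)$ be the matrices (7) with $s=h^{-2}$. For all positive $\alpha_1,\ldots,\alpha_N$,

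$$\frac1\pi\int_{-\infty}^\infty\frac{\log\rho(M_N(A_y))}{1+y^2}\,dy\ \ge\ \frac1{2h^2}\sum_{k=1}^N\Big[(1-6\eta)\min\{\alpha_k,\eta^2h^2\}-4(1+4\eta)\min\{\alpha_k,h\}\Big] \tag{12}$$

*Proof*

Put

$$F(z)=\Big(\prod_{k=1}^NB(\alpha_k,z)\Big)\,T(\alpha_N,z)\cdots T(\alpha_1,z)$$

For even $m$ let $f(z)=\operatorname{tr}\big(F(z)^m\big)$. By Lemma 2.3, $f$ is bounded on the right half-plane and $|f(iy)|\le2\rho(M_N(A_y))^m$. The eigenvalues of $F(1)$ are real, so $f(1)\ge\rho(F(1))^m$.

Apply (11), divide by $m$ and let $m\to\infty$. The left-hand side of (12) is then at least

$$\log\rho(F(1))=\log\rho(P)+\sum_{k=1}^N\log B(\alpha_k,1)$$

Now insert (8) and Lemma 2.3(iii). The terms $\log(1+2\alpha_k\mu)$ cancel, and (12) remains. □

Neither the test matrices nor the measure in (12) depend on the parameters, and the right-hand side does not depend on their order.

## 3. THE LIMIT OF ACCELERATION

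We measure the size of a parameter sequence by its truncated means

$$\theta(h)=\limsup_{N\to\infty}\frac1N\sum_{k=1}^N\min\{\alpha_k,h\}$$

The function $\theta(h)$ is non-decreasing, $\theta(h)/h$ is non-increasing, and $\theta(h)\le h$.

Recall that $\limsup(a_N-b_N)\ge\limsup a_N-\limsup b_N$ for bounded sequences. Theorem 2.5 and Lemma 2.1(ii) therefore give, for each admissible $\eta$ and $h$, a matrix $A\in\mathcal A(h^2/\eta^3,h^2/\eta^3)$ of order two with

$$\log R(A)\ge\frac1{2h^2}\Big[(1-6\eta)\,\theta(\eta^2h^2)-4(1+4\eta)\,\theta(h)\Big] \tag{13}$$

Roughly speaking, if squaring the threshold more than quadruples the truncated mean, then the iteration diverges for some matrix. The function $\log^2h$ is the borderline case.

**Theorem 3.1**

There is an absolute constant $C_1$ with the following property. Let $\kappa\ge2$, and suppose that a positive parameter sequence gives $R(A)\le1$ for all $A\in\mathcal A(\kappa,\kappa)$ of order two with non-singular $S$. Then

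$$\theta(\kappa)\le C_1\log^2\kappa$$

*Proof*

Since $(1+4\eta)/(1-6\eta)\le1+11\eta$, inequality (13) gives

$$\theta(\eta^2h^2)\le4(1+11\eta)\,\theta(h)\qquad\text{if }\ \eta\le\tfrac1{100},\quad h\ge1/\eta,\quad h^2\le\eta^3\kappa \tag{14}$$

For $j=0,1,\ldots$ define

$$\eta_j=\frac{2^{-j}}{100},\qquad h_j=4\,\eta_j^{-2}\,2^{2^j}$$

These numbers satisfy $h_{j+1}=\eta_j^2h_j^2$ and $h_j\ge1/\eta_j$. Let $J$ be the least index with $h_J^2>\eta_J^3\kappa$. Applying (14) for $j<J$, we find

$$\theta(h_J)\le4^J\,\theta(h_0)\prod_{j\ge0}(1+11\eta_j)\le2h_0\,4^J$$

If $J\ge1$, then $2^{2^J}\le h_J\le\kappa$. Thus $2^J\le\log_2\kappa$, which also holds when $J=0$. Moreover $\eta_J^{-3}\le h_J^2$, so $\kappa<h_J^4$. We conclude that

$$\theta(\kappa^{1/4})\le2h_0(\log_2\kappa)^2 \tag{15}$$

To pass from $\kappa^{1/4}$ to $\kappa$, we show that

$$\theta(v)\le5\cdot10^{10}\,\theta(\sqrt v),\qquad 1\le v\le\kappa \tag{16}$$

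For $v<10^{10}$ this follows from $\theta(v)\le\sqrt v\,\theta(\sqrt v)$. For $v\ge10^{10}$, take $\eta=1/100$ and $h=\sqrt v/1000$ in (14). This gives

$$\theta(v)\le10^{10}\,\theta(10^{-10}v)\le5\cdot10^{10}\,\theta(\sqrt v)$$

Two applications of (16), followed by (15), complete the proof. □

Parameters with a small truncated mean make slow progress on the largest eigenvalues of $H$. To show this we average over scalar problems, as in the last step of the lower bound for gradient descent in [9].

**Theorem 3.2**

There is an absolute constant $C$ with the following property. For every $\kappa\ge2$ and every sequence of positive parameters, there is a matrix $A\in\mathcal A(\kappa,\kappa)$ of order at most two, with non-singular $S$, such that

$$R(A)\ge\exp\Big(-\frac{C\log^2\kappa}{\kappa}\Big) \tag{17}$$

*Proof*

If some such matrix has $R(A)>1$, there is nothing to prove. Otherwise Theorem 3.1 applies.

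Consider the scalars $A=\kappa/v+i\kappa\in\mathcal A(\kappa,\kappa)$ with $1\le v\le2$. Writing $\beta=\alpha/\kappa$, we have

$$\int_1^2\log|M(\alpha)|\,dv=\psi(\beta),\qquad \psi(\beta)=\int_1^2\log|1-\beta v|\,dv-\tfrac12\log(1+\beta^2)$$

The function $\psi$ is continuous on $[0,\infty)$, is $O(\beta)$ as $\beta\to0$, and has a finite limit as $\beta\to\infty$. Hence $\psi(\beta)\ge-C_2\min\{\beta,1\}$ for an absolute constant $C_2$.

Summing over the parameters and using Lemma 2.1(ii), we find a $v$ for which

$$\log R(A)\ge-\frac{C_2\,\theta(\kappa)}{\kappa}\ge-\frac{C_1C_2\log^2\kappa}{\kappa}$$

This is (17) with $C=C_1C_2$. □

By (2), the constant parameter $\alpha^*$ gives $R(A)\le(\kappa-1)/(\kappa+1)\le e^{-2/\kappa}$ on every class $\mathcal A(\kappa,\sigma)$. For $\sigma\ge\kappa$, the best worst-case rate $-\log R$ attainable with prescribed positive parameters therefore lies between $2/\kappa$ and $C\log^2\kappa/\kappa$.

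The lower bound also holds for every finite number of steps and for real matrices.

**Corollary 3.3**

Let $\kappa\ge2$ and $\alpha_1,\ldots,\alpha_N>0$, and put $\varepsilon_N=\exp(-CN\log^2\kappa/\kappa)$.

(i) There is a real matrix $A\in\mathcal A(\kappa,\kappa)$ of order at most four with $\rho(M_N)\ge\varepsilon_N$. Hence, if these parameters reduce every initial error by a factor $\varepsilon<1$ for all real matrices of the class, in any norm, then

$$N\ge\frac{\kappa\log(1/\varepsilon)}{C\log^2\kappa}$$

(ii) There are a real symmetric matrix $G$ with eigenvalues in $[1/\kappa,1]$ and a real skew-symmetric matrix $K$, both of order at most four, such that the forward–backward iteration

$$u^{(k)}=(I+\alpha_kK)^{-1}\big(u^{(k-1)}-\alpha_kGu^{(k-1)}\big)$$

satisfies $\|u^{(N)}\|_2\ge\varepsilon_N\|u^{(0)}\|_2$ for some real $u^{(0)}\ne0$.

*Proof*

Repeat the parameters periodically and apply Theorem 3.2. Replace the resulting matrix $A$ by

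$$\begin{pmatrix}\operatorname{Re}A&-\operatorname{Im}A\\\operatorname{Im}A&\operatorname{Re}A\end{pmatrix}$$

This real matrix is unitarily similar to $A\oplus\bar A$, so it belongs to the same class and has the same $\rho(M_N)$. Every operator norm is at least the spectral radius, which proves (i). Part (ii) follows from (4). □

In (ii), the forward operator is the gradient of a strongly convex quadratic and the backward operator is linear and maximal monotone. The acceleration proved in [7] thus does not extend from subdifferentials to monotone operators with any exponent below 1, as long as the stepsizes are positive and prescribed.

We can also compare LHSS with HSS, in the spirit of [2, Theorem 2.5], but with a lower bound on the LHSS side.

**Corollary 3.4**

Let $\chi=\min\{\kappa,\sigma\}\ge2$. For every sequence of positive parameters,

$$\sup_{A\in\mathcal A(\kappa,\sigma)}R(A)\ge\exp\Big(-\frac{C\log^2\chi}{\chi}\Big)$$

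If $\chi/\log^2\chi>C\sqrt\kappa/2$, this is larger than the worst-case convergence factor of the stationary HSS method with shift $\sqrt\kappa$ on the same class.

*Proof*

Apply Theorem 3.2 to $\mathcal A(\chi,\chi)\subset\mathcal A(\kappa,\sigma)$. By [1], the HSS factor is at most $(\sqrt\kappa-1)/(\sqrt\kappa+1)\le e^{-2/\sqrt\kappa}$. □

The constants produced by our proofs are very large, and we have not tried to optimize them. The results of this section concern the order of growth in $\kappa$.

## 4. EXAMPLES

### 4.1. A cycle of length three

The instability behind Theorem 3.1 already occurs for small parameters. Take the cycle $(\alpha_1,\alpha_2,\alpha_3)=(1,1,9)$.

For a normal matrix, one cycle contracts the error by at least the factor

$$\max_{1/\kappa\le g\le1}|(1-g)^2(1-9g)|$$

The polynomial decreases from 1 to 0 on $[0,1/9]$, and its modulus is at most $2048/2187$ on $[1/9,1]$. For large $\kappa$ the factor is therefore $1-11/\kappa+O(\kappa^{-2})$. Three steps with $\alpha^*$ give the bound $1-6/\kappa+O(\kappa^{-2})$.

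Now let

$$H=\begin{pmatrix}\kappa&0\\0&1\end{pmatrix},\qquad S=-i\Pi-i\kappa(I-\Pi),\qquad \Pi=\frac12\begin{pmatrix}1&1\\1&1\end{pmatrix}$$

Then $H+S\in\mathcal A(\kappa,\kappa)$. As $\kappa\to\infty$, the matrix (4) tends to

$$\Big(I-\frac{i\alpha}{1+i\alpha}\Pi\Big)\begin{pmatrix}1&0\\0&1-\alpha\end{pmatrix}$$

The product of these limits over one cycle has rank one. Its non-zero eigenvalue is

$$\frac{3-i}{4}\cdot\frac{-168-415i}{328}$$

with squared modulus $24445/20992>1.16$. By continuity, the cycle diverges on this matrix for all large $\kappa$.

### 4.2. Chebyshev and silver parameters

In Richardson's method, the ordering of the Chebyshev parameters affects only the growth of intermediate iterates and rounding errors, and suitable orderings control this growth [12]. For LHSS, no ordering prevents divergence, even in exact arithmetic.

**Theorem 4.1**

There are absolute constants $c>0$, $\kappa_0$ and $N_0$ with the following property. Let $\kappa\ge\kappa_0$ and $N\ge N_0$. For every ordering of the parameters (5), some matrix $A\in\mathcal A(\kappa_0,\kappa_0)$ of order two satisfies $\rho(M_N)\ge e^{cN}$.

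*Proof*

Repeat the cycle periodically. The function $\theta$ does not depend on the ordering, so we number the parameters as in (5). We claim that

$$\frac{\sqrt v}{8}\le\theta(v)\le4\sqrt v,\qquad 1\le v\le\min\{\kappa,N^2\} \tag{18}$$

For $k\le N/\sqrt v$ we have $1/\alpha_k\le(1+\pi^2/4)/v<4/v$. There are at least $N/(2\sqrt v)$ such indices, which gives the lower bound. For all $k$ we have $\alpha_k\le4N^2/k^2$, so

$$\theta(v)\le\int_0^\infty\min\{4/u^2,v\}\,du=4\sqrt v$$

Take $\eta=1/100$, and fix an integer $h\ge10^4$ so large that $0.94h/800-17\sqrt h\ge1$. Put $\kappa_0=h^2/\eta^3$ and $N_0=h$. By (18), the bracket in (13) is at least 1. The theorem follows with $c=1/(2h^2)$. □

The divergent matrix has norm bounded independently of $\kappa$ and $N$. By (2), the constant parameter $\alpha^*$ converges on it with a factor of at most $\kappa_0/\sqrt{1+\kappa_0^2}$.

The silver sequence used in [7] is $\alpha_k=1+(1+\sqrt2)^{j(k)-1}$, where $2^{j(k)}$ is the largest power of two dividing $k$. It satisfies

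$$\theta\big((1+\sqrt2)^{j-1}\big)\ge2^{-j}(1+\sqrt2)^{j-1}$$

so $\theta$ grows like a positive power. By Theorem 3.1, for every sufficiently large $\kappa$ this sequence also has $R(A)>1$ for some $A\in\mathcal A(\kappa,\kappa)$ of order two.

## 5. CONCLUSIONS

Varying the LHSS parameter reduces the cost per digit from $O(\kappa)$ to $O(\sqrt\kappa)$ steps for normal matrices. On the class of all positive-definite matrices with $\|S\|_2\le\lambda_{\max}$, prescribed positive parameters cannot reduce it below order $\kappa/\log^2\kappa$. The constant parameter of Li *et al.* is therefore nearly optimal on this class. The obstruction appears in matrices of order two, and it makes long Chebyshev cycles diverge in every ordering when $\kappa$ is large.

Three questions remain open. First, we do not know whether the factor $\log^2\kappa$ can be removed. Second, for $1\le\sigma<\kappa$ the bound (2) gives $O(\min\{\kappa,\sigma^2\})$ steps per digit, which leaves a gap to Corollary 3.4. Third, our proof does not cover negative parameters, which are admitted in [2], or parameters computed from the iterates.
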